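\documentclass[english]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\begin{center}
{\Large\textbf{Time-Uniform Particle Estimates of the Log-Likelihood Rate for Well-Specified Hidden Markov Models without Mixing}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This article concerns the number $N$ of particles needed to estimate online the log-likelihood of a hidden Markov model (HMM), with an error per observation that does not grow with the number of data. We add to the bootstrap filter a second ensemble, which never sees the data and carries a small weight. We assume that the data come from the model, and that the observation density satisfies one moment condition, which is automatic for a finite alphabet. The hidden chain may be infinite-dimensional, deterministic or non-ergodic. The expected error per observation is bounded in terms of the tail of the information density between the current state and the future observations. When that density is at most $\log K$, the error is $\mathcal{O}(K/N)$. In the worst case over models with a finite alphabet, the bound is optimal up to logarithmic factors among black-box methods that are unbiased or that multiply predictive densities. Suitably tuned, the same algorithm is consistent, uniformly in time, for every stationary HMM that satisfies the moment condition. For bounded observations we also treat approximate Bayesian computation (ABC) with tolerance $\epsilon$, where the observation dimension $d_y$ contributes a factor $(2/\epsilon)^{d_y}$ to $N$.
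\end{abstract}

\section{Introduction}

A hidden Markov model treats a series of observations as noisy measurements of a Markov chain. The chain $X_1,\dots,X_n$ and the observations $Y_1,\dots,Y_n$ take values in standard Borel spaces $\mathsf X$ and $\mathsf Y$, the second with a $\sigma$-finite measure $dy$. The observations are independent given the chain, and
\begin{equation}\label{eq:hmm}
X_1\sim\mu_1,\qquad X_k\,|\,X_{1:k-1}\sim f_k(\cdot|X_{k-1}),\qquad Y_k\,|\,X_{1:n}\sim g_k(y|X_k)\,dy .
\end{equation}
Likelihood inference for a static parameter requires
$$
\log p(y_{1:n})=\sum_{k=1}^n\log p(y_k|y_{1:k-1}).
$$
The summands are usually estimated by sequential Monte Carlo (SMC) with $N$ particles. When $g_k$ can only be sampled, SMC is combined with ABC \cite{jasra,dean,yildirim}.

Ehrlich, Jasra \& Kantas \cite{ejk} pass such estimates to a gradient-free stochastic approximation. They bound the ABC bias by $\mathcal O(n\epsilon)$, assuming among other things two-sided bounds on the transition and observation densities. They expect the method to be useful when the state dimension $d_x$ is large, provided that the observations and the parameter have moderate dimension. Their expectation raises the question studied here. Is there a sufficient number of particles that depends neither on $n$ nor on $d_x$, and if so, on what does it depend?

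Bounds that are uniform in time have relied on forgetting by the filter. Strong mixing conditions are used in \cite{dmg,cerou,karjalainen}, and their constants are typically exponential in $d_x$. They are relaxed to drift and local minorization conditions in \cite{whiteley,dmo}. The closest result in spirit is that of van Handel \cite{vh}, who proves time-averaged consistency, without a rate, under ergodicity and non-degeneracy conditions. The local filters of \cite{rebeschini} have dimension-free local errors for weakly interacting lattice models. These works control more than the likelihood rate, but under assumptions that are not made here.

For a single importance sampling step more is known. The cost is governed by an effective dimension \cite{bickel,agapiou}. More precisely, it is the exponential of a relative entropy when the log-weight is concentrated \cite{cd}. Applied to the whole hidden path, that criterion typically gives a cost exponential in $n$. We obtain a sequential version of it in which $n$ does not appear. Under one moment condition on $g_k$, and for data generated by the model, the contributions are these.
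\begin{enumerate}
\item We give an $\mathcal O(N)$ modification of the bootstrap filter, and bound its log-likelihood error per observation through the information that $X_k$ carries about $Y_{k:n}$. No mixing, filter stability or transition density is needed (Theorem \ref{theo:main}).
\item We show that the same algorithm is consistent, uniformly in $n$, for every stationary HMM, at a rate determined by the observed process and the moment constant (Theorem \ref{theo:universal}).
\item We prove worst-case lower bounds that match these up to logarithmic factors. They cover all unbiased black-box likelihood estimators and all black-box online predictors. In particular, a small $d_y$ is not enough by itself (Theorem \ref{theo:lower}).
\end{enumerate}

Several ingredients have earlier sources. Adding random particles is a familiar heuristic in robotics \cite{fox}, related to defensive importance sampling \cite{hesterberg} and to the fixed-share algorithm \cite{hw}. Capping of weights is used in online learning \cite{wk}; here it occurs only in the proof, and runs backwards in time. The exchangeability step in Lemma \ref{lem:particles} is classical; see \cite{alv} for related arguments in SMC. Theorem \ref{theo:universal} uses the observation of \cite{sharan} that bounded information between past and future permits prediction from a short window.

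Section \ref{sec:model} contains the algorithm and the main results. Section \ref{sec:comp} applies them to ABC, to filtering and to the choice of a static parameter. Examples follow in Section \ref{sec:ex}, and Section \ref{sec:summ} discusses what is left open. All the proofs are collected in the appendices.

\section{Model and Approximation}\label{sec:model}

\subsection{Model and Information}

Let $\mu_k$ be the law of $X_k$ under \eqref{eq:hmm}, with no conditioning on data. The information density between the state and the future observations is
$$
\iota_k=\log\frac{p(Y_{k:n}|X_k)}{p(Y_{k:n})}.
$$
Its mean is the mutual information $I(X_k;Y_{k:n})$. Components of the state that do not influence the observations contribute nothing to it. We use the averaged tail
$$
\tau(K)=\frac1n\sum_{k=1}^n\PP(\iota_k>\log K),\qquad K\ge1 .
$$
There is one assumption.
\begin{itemize}
\item[(\textbf{A1})] \emph{Reference Density.} There are a known probability density $r>0$ on $\mathsf Y$ and a constant $A<\infty$ such that $\E[g_k(Y_k|X_k)/r(Y_k)]\le A$ for every $k$.
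\end{itemize}
Necessarily $A\ge1$. For an alphabet of $A$ letters, (A1) holds with $r$ uniform. On $\mathbb R^{d_y}$ it holds with a product Cauchy density if the $g_k$ are uniformly bounded and the $Y_k$ have uniformly bounded moments of order $2d_y$.

\subsection{Particle Approximation}

Fix $\delta\in(0,1/2]$ and put $\tilde g_k(y|x)=(1-\delta)g_k(y|x)+\delta r(y)$. The algorithm in Figure \ref{fig:smc} has $N$ ordinary particles $\xi^i_k$ and $N$ \emph{free} particles $\zeta_k^i$. The free particles follow the hidden dynamics and are never replaced. They can, however, be chosen as ancestors of ordinary particles.

\begin{figure}[h]
\begin{itemize}
\item \textsf{Step 0.} Draw $\xi_1^i,\zeta_1^i$, $1\le i\le N$, independently from $\mu_1$. Put $k=1$.
\item \textsf{Step 1.} Form the measure and the predictive density
$$
\eta_k(\varphi)=\frac{1-\delta}N\sum_{i=1}^N\varphi(\xi_k^i)+\frac\delta N\sum_{i=1}^N\varphi(\zeta_k^i),\qquad q_k(y)=\eta_k\big(\tilde g_k(y|\cdot)\big).
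$$
Read $y_k$ and record $q_k(y_k)$. Stop if $k=n$.
\item \textsf{Step 2.} Independently for each $i$, draw an ancestor $x$ from $\tilde g_k(y_k|x)\eta_k(dx)/q_k(y_k)$, draw $\xi_{k+1}^i\sim f_{k+1}(\cdot|x)$, and draw $\zeta^i_{k+1}\sim f_{k+1}(\cdot|\zeta_k^i)$. Increase $k$ by one and go to Step 1.
\end{itemize}
\caption{SMC with a free ensemble.}\label{fig:smc}
\end{figure}

The likelihood estimate and its error per observation are
$$
p^N(y_{1:n})=\prod_{k=1}^nq_k(y_k),\qquad R_n=\frac1n\,\E\log\frac{p(Y_{1:n})}{p^N(Y_{1:n})}.
$$
The expectation is over the data and the simulation. For standard SMC, $nR_n$ is the expected gap of the variational objective in \cite{maddison}.

For each value of the random seed, $p^N$ is a probability density in $y_{1:n}$. Hence $R_n$ is the average relative entropy of the true predictive density with respect to $q_k$. Also $\E[p^N/p]\le1$, so $\E[\log(p^N/p)]_+\le1$ and
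\begin{equation}\label{eq:L1}
\frac1n\,\E\big|\log p^N(Y_{1:n})-\log p(Y_{1:n})\big|\le R_n+\frac2n .
\end{equation}

\subsection{Results}

The two upper bounds are proved in appendix \ref{app:upper}.

\begin{theorem}\label{theo:main}
Assume (A1). For every $n\ge1$, $K\ge1$, $\delta\in(0,1/2]$ and $N\ge8K/\delta$,
$$
R_n\le9\delta+2\tau(K)\log\frac A{\delta^2}+e^{-1/(2\delta)}\log A .
$$
\end{theorem}

\begin{rem}
If $\iota_k\le\log K$ for all $k$ and $N\ge16K$, the choice $\delta=8K/N$ gives
$$
R_n\le\frac{72K}N+e^{-N/(16K)}\log A .
$$
This is the order $1/N$ that is familiar under strong mixing. If only $\E e^{\iota_k}\le\chi$ and $N\ge64\chi$, then $\delta=\sqrt{\chi/N}$, $K=N\delta/8$ and Markov's inequality give $R_n=\mathcal O(\sqrt{\chi/N}\log(AN))$, with an absolute constant.
\end{rem}

For chaotic deterministic dynamics, $\iota_k$ can grow with $n-k$. The next result covers this case. It uses the predictive information \cite{bialek} of the observations,
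$$
J_L=\frac1n\sum_{k=2}^nI\big(Y_{1:k-1};Y_{k:(k+L-1)\wedge n}\big),
$$
which does not depend on the hidden representation.

\begin{theorem}\label{theo:universal}
Assume (A1). Let $L\ge2$ be an integer, $\delta=1/L$ and $N\ge8L^2(AL)^L$. Then, for every $n\ge 1$,
$$
R_n\le\frac{2J_L+12+5\log(AL^2)}L .
$$
If $\{Y_k\}_{k\ge1}$ is stationary and $L$ is the largest integer that $N$ allows, then $\sup_nR_n\to0$ as $N\to\infty$.
\end{theorem}

We now turn to lower bounds. A \emph{black-box estimator} is given the spaces and all of $y_{1:n}$, makes at most $nN$ calls, and returns a number $Z(y_{1:n})\ge0$. A call returns a draw from $\mu_1$, a draw from $f_k(\cdot|x)$, or the whole function $g_k(\cdot|x)$. The pair $(k,x)$ may be chosen freely and adaptively, and other computation is unlimited.

The estimator is \emph{proper} for a class of models if $\int\E Z(y_{1:n})\,dy_{1:n}\le1$ for each of them. All non-negative unbiased estimators of the likelihood are proper, including those that look ahead. So are those that are unbiased for an approximate model, and all products of predictive densities. For a class $\mathcal C$, containing models of each length $n$, put
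$$
\mathcal R(N,\mathcal C)=\limsup_{n\to\infty}\ \inf_{Z\text{ proper}}\ \sup_{\mathcal C}\ \frac1n\,\E\log\frac{p(Y_{1:n})}{Z(Y_{1:n})}.
$$
Consider HMMs with a finite state space and an alphabet of $A\ge2$ letters. Let $\mathcal C(K,t)$ consist of those with $\tau(K)\le t$, and $\mathcal C'(J)$ of those with $J_n\le J$. The proof of the following is in appendix \ref{app:lower}.

\begin{theorem}\label{theo:lower}
Let $K\ge4$ be an integer and $L=\lceil\log K/\log A\rceil$.
\begin{enumerate}
\item[(a)] If $N\ge K$, then $\mathcal R(N,\mathcal C(K,0))\ge2^{-19}K/(NL^2)$.
\item[(b)] For every $N$ and every integer $m\ge L$,
$$
\mathcal R(N,\mathcal C(K,0))\ge\Big(1-\frac{5mN}K\Big)\Big(\log A-\frac{\log K}m\Big).
$$
\item[(c)] For every $N$ and $t\in[0,1]$, $\mathcal R(N,\mathcal C(1,t))\ge t\log A$.
\item[(d)] For fixed $A$ and $J>0$, $\mathcal R(N,\mathcal C'(J))\ge(1-o(1))J\log A/\log N$ as $N\to\infty$.
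\end{enumerate}
\end{theorem}

\begin{rem}
Figure \ref{fig:smc} makes four calls per pair of particles at each time. Apply Theorem \ref{theo:main} with $\lfloor N/4\rfloor$ pairs and $\delta=\max\{8K/\lfloor N/4\rfloor,t\}$, or use $Z=A^{-n}$ if this exceeds $1/2$. For $N\ge K$ and $t\le1/2$ we obtain
$$
c\Big(\frac K{N\log^2K}+t\Big)\le\mathcal R(N,\mathcal C(K,t))\le C\Big(\frac KN+t\log\frac1t\Big),
$$
where $c,C>0$ depend only on $A$. If $A\ge K$, $t=0$ and $N$ is large enough, the order is exactly $K/N$, with absolute constants. On $\mathcal C'(J)$, Theorem \ref{theo:universal} gives $\mathcal O((\log\log N)^2/\log N)$, which matches (d) up to the numerator.
\end{rem}

\begin{rem}
There is a threshold near $N=K$. Fix $A$ and let $K\to\infty$. If $N/K\to\infty$, then $\mathcal R(N,\mathcal C(K,0))\to0$. If $N=o(K/\log K)$, then by (b) it tends to $\log A$, which is attained by ignoring the model. The models in (b) have $K$ states. Thus, with $\mathsf X=\{0,1\}^{d_x}$ and one binary observation at each time, order $2^{d_x}/d_x$ calls per observation can be necessary.
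\end{rem}

\section{Computational Strategy}\label{sec:comp}

\subsection{ABC}

Suppose that $\mathsf Y=[0,1]^{d_y}$ with Lebesgue measure, and that $g_k$ can only be sampled. For $\epsilon\in(0,1]$ let $\mathsf K_\epsilon(y|u)=(2\epsilon)^{-d_y}\mathbb I\{|y-u|_\infty\le\epsilon\}$. As in \cite{jasra,ejk}, attach to each state a pseudo-observation $U_k\sim g_k(\cdot|X_k)$. Run Figure \ref{fig:smc} on the states $(X_k,U_k)$, with observation density $\mathsf K_\epsilon$ and with $r$ uniform on $[-1,2]^{d_y}$.

The data are not perturbed, and $R_n$ and $\tau$ still refer to the exact model. Define
$$
g_{k,\epsilon}(y|x)=\int\mathsf K_\epsilon(y|u)g_k(u|x)\,du,\qquad
\Delta_\epsilon=\frac1n\sum_{k=1}^n\E\log\frac{g_k(Y_k|X_k)}{g_{k,\epsilon}(Y_k|X_k)},\qquad A_\epsilon=(2/\epsilon)^{d_y}.
$$

\begin{prop}\label{prop:abc}
For $n\ge1$, $K\ge1$, $\delta\in(0,1/2]$ and $N\ge8KA_\epsilon/\delta^2$, the ABC algorithm satisfies
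$$
R_n\le3\Delta_\epsilon+9\delta+\big(2\tau(K)+3\delta\big)\log\frac{A_\epsilon}{\delta^2}.
$$
\end{prop}

The proof is in appendix \ref{app:upper}.

\begin{rem}
Suppose, as in \cite{ejk}, that $g_k$ is uniformly Lipschitz in $y$ and bounded above and away from zero. Then $\Delta_\epsilon=\mathcal O(\epsilon)$, because the log-ratio is $\mathcal O(\epsilon)$ away from the boundary and is bounded on a boundary layer of volume $\mathcal O(\epsilon)$. The proposition controls the ABC bias and the simulation error together, without bounds on a transition density.
\end{rem}

\subsection{Filtering}

Return to Figure \ref{fig:smc} for the model \eqref{eq:hmm}. The particles approximate the filter to the extent that it affects future observations. For two laws $\nu,\nu'$ on $\mathsf X$, let $\|\nu-\nu'\|_{k,L}\in[0,1]$ be the total variation distance between the laws of $Y_{k:k+L-1}$ under $X_k\sim\nu$ and under $X_k\sim\nu'$.

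\begin{prop}\label{prop:filter}
For $1\le L\le n$,
$$
\frac1n\sum_{k=1}^{n-L+1}\E\big\|\eta_k-\PP(X_k\in\cdot\,|Y_{1:k-1})\big\|_{k,L}\le\sqrt{LR_n/2}+2L\delta .
$$
\end{prop}

\subsection{Static Parameters}

Let the model depend on $\theta$ in a finite set $\Theta$, with data generated at $\theta^*\in\Theta$. Run one filter for each $\theta$, and let $\hat\theta_n$ maximize $p_\theta^N(Y_{1:n})$.

\begin{prop}\label{prop:theta}
Suppose that, for some $L$ and each $\theta\ne\theta^*$, there is a set $B_\theta\subset\mathsf Y^L$ such that, for all $k$ and $x$,
$$
\PP_\theta(Y_{k:k+L-1}\in B_\theta|X_k=x)\le\tfrac18,\qquad \PP_{\theta^*}(Y_{k:k+L-1}\in B_\theta|X_k=x)\ge\tfrac34 .
$$
If $\delta\le1/(16L)$ and $L$ divides $n$, then, with $R_n$ evaluated at $\theta^*$,
$$
\PP(\hat\theta_n\ne\theta^*)\le16L\Big(R_n+\frac1n\Big)+2|\Theta|e^{-n/(16L)}.
$$
\end{prop}

No bound on the information is needed at the wrong parameters. Propositions \ref{prop:filter} and \ref{prop:theta} are proved in appendix \ref{app:cons}.

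\section{Examples}\label{sec:ex}

\subsection{Linear Gaussian and Contracting Models}

Let $Y_k=H(X_k)+\sigma W_k$, where the $W_k$ are independent standard Gaussian vectors in $\mathbb R^{d_y}$. We consider two kinds of dynamics, both driven by independent noises $V_k$.
\begin{enumerate}
\item[(i)] $X_{k+1}=\Phi X_k+V_{k+1}$ is a Gaussian process in $\mathbb R^{d_x}$ and $H$ is linear. Let $I$ be any upper bound for $\max_kI(X_k;Y_{k:n})$.
\item[(ii)] $X_{k+1}=\Phi_k(X_k,V_{k+1})$ on a metric space of diameter $b$. Each $\Phi_k(\cdot,v)$ is $\rho$-Lipschitz with $\rho<1$, and $H$ is $1$-Lipschitz. Let $I=b^2/\{2\sigma^2(1-\rho^2)\}$.
\end{enumerate}

\begin{prop}\label{prop:ex}
Assume (A1). In both cases, $R_n\le9\delta+3\delta\log(A/\delta^2)$ whenever
$$
N\ge8\delta^{-2}\exp\Big\{I+2\sqrt{I\log(1/\delta)}\Big\}.
$$
In case (i), suppose that $\|\Phi\|\le\rho<1$ and $\|\mathrm{Cov}(X_k)\|\le b^2$ in operator norm, and that the rows of $H$ have Euclidean norm at most one. Then one may take $I=d_yb^2/\{2\sigma^2(1-\rho^2)\}$.
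\end{prop}

The proof is in appendix \ref{app:cons}. For these models the expectation of \cite{ejk} takes a precise form. At a fixed accuracy, a sufficient value of $\log N$ is set by the product of $d_y$, the signal-to-noise ratio and the memory of the dynamics, whatever $d_x$ may be.

\subsection{A Model for which the Bootstrap Filter Fails}

Let $X_k=X_1$ be a fair bit. Let the first $n/2$ observations be independent fair bits, and let each of the others equal $X_1$ with probability $3/4$. Then $\iota_k\le\log2$. With $N\ge32$ and $\delta=16/N$, Figure \ref{fig:smc} has $R_n\le144/N+e^{-N/32}$ for all even $n$.

Now run the bootstrap filter with multinomial resampling at each step, fix $N$, and let $n\to\infty$. With probability tending to one, its particles all coincide by time $n/2$, at a value independent of $X_1$. That value is wrong with probability $1/2$, and each later observation then costs $\frac12\log3$ on average. So the error per observation tends to $\frac18\log3$ for every $N$, and Theorem \ref{theo:main} is false for the unmodified filter.

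\section{Summary}\label{sec:summ}

With a free ensemble, the log-likelihood rate of a well-specified HMM satisfying (A1) can be estimated uniformly in time without any stability of the filter. The worst-case cost is the exponential of an upper quantile of the information density between the state and the future observations, up to logarithmic factors and the dependence on the accuracy.

The results have limits. They concern errors averaged over time, and $p^N$ is not an unbiased estimate of $p$. The lower bounds are for the worst case, so particular models may need far fewer particles. The logarithmic gaps remain open. Parameter estimation has been treated only on a finite set, and we have not analysed a stochastic approximation driven by $p^N$ over a continuous parameter space.

\appendix

\section{Notations}

We write $\nu(\varphi)=\int\varphi\,d\nu$ and $f_k\varphi(x)=\int\varphi(x')f_k(dx'|x)$. Relative entropy is denoted by $\KL$. Where no index is shown, $y=y_{1:n}$ and $Y=Y_{1:n}$.

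Let $M$ be the law of $(X_{1:n},Y_{1:n})$ under \eqref{eq:hmm}. Let $\widetilde M$ be the law of the HMM with initial law $\mu_1$, observation densities $\tilde g_k$, and transitions
$$
\tilde f_k(\cdot|x)=(1-\delta/4)f_k(\cdot|x)+(\delta/4)\mu_k .
$$
Under $\widetilde M$ the law of $X_k$ is still $\mu_k$. For $\delta\in(0,1/2]$, calculus gives
\begin{equation}\label{eq:elem}
-\log(1-\delta)\le1.4\delta,\quad(1-\delta)(1-\delta/4)\ge e^{-2\delta},\quad e^{-1/(2\delta)}\le\delta,\quad e^{-1/(2\delta)}\log\frac4{\delta^2}\le2.5\delta .
\end{equation}
In particular, $\widetilde M\ge e^{-2n\delta}M$.

\section{Error of the Log-Likelihood}\label{app:upper}

All the upper bounds come from one inequality. In it the data may have a general law, and may be coupled to a hidden path of our choice.

Let $P$ be a law for $(X_{1:n},Y_{1:n})$ with $\KL(P\|\widetilde M)<\infty$. Under $P$, the pair $(X_k,Y_{k:n})$ has a density with respect to $\mu_k(dx)\,dy_{k:n}$. Let $\beta_k(x|y_{k:n})$ be the resulting conditional density of $X_k$ with respect to $\mu_k$, and let $p_P$ be the density of $Y$. Put
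$$
\tau_P=\frac1n\sum_{k=1}^nP\big(\beta_k(X_k|Y_{k:n})>N\delta/8\big),\qquad D=\frac1n\,\E_P\log\frac{p_P(Y)}{\prod_kr(Y_k)} .
$$

\begin{theorem}\label{theo:master}
Let $\delta\in(0,1/2]$ and $N\delta\ge8$. Suppose that $D<\infty$ and that $\E_P[g_k(Y_k|X_k)/r(Y_k)]\le A$ for all $k$, where $A\ge1$. If Figure \ref{fig:smc} is run on data with density $p_P$, then
$$
\frac1n\,\E\log\frac{p_P(Y)}{p^N(Y)}\le\frac2n\KL(P\|\widetilde M)+5\delta+2\tau_P\log\frac A{\delta^2}+e^{-1/(2\delta)}D .
$$
\end{theorem}

\begin{proof}
We build a capped version of the likelihood of the future observations. Put $\kappa=N\delta/4\ge2$ and fix $y$. With the convention $\tilde f_{n+1}v_{n+1}=1$, define for $k=n,\dots,1$
\begin{equation}\label{eq:cap}
w_k(x)=\tilde g_k(y_k|x)\,\tilde f_{k+1}v_{k+1}(x),\qquad t_k=\mu_k(w_k),\qquad v_k=\min\{w_k/s_k,\kappa\},
\end{equation}
where $s_k$ is the largest number for which $\mu_k(v_k)=1$.

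To see that $s_k$ exists, note by induction that
\begin{equation}\label{eq:ind}
\delta/4\le\tilde f_{k+1}v_{k+1}\le\kappa,\qquad\mu_k(\tilde f_{k+1}v_{k+1})=1 .
\end{equation}
Hence $\int t_k\,dy_k=1$, and $t_k$ is finite outside a null set of $y$, which we discard. The function $s\mapsto\mu_k(\min\{w_k/s,\kappa\})$ is continuous and non-increasing. It is at least one at $s=\delta r(y_k)$, by \eqref{eq:ind} and $\tilde g_k\ge\delta r$. It is less than one for $s>t_k$. Therefore
\begin{equation}\label{eq:s}
\delta r(y_k)\le s_k\le t_k .
\end{equation}

The quantities in \eqref{eq:cap} are measurable and depend on $y$ only through $y_{k:n}$. Integrating over $y_1,y_2,\dots$ in turn shows that $t(y)=\prod_kt_k$ is a probability density. Write $s(y)=\prod_ks_k$.

Lemma \ref{lem:particles} below gives, for fixed $y$,
$$
\E\log p^N(y)\ge\log s(y)+n\log(1-\delta)-e^{-1/(2\delta)}\sum_{k=1}^n\log\frac{4t_k}{\delta^2r(y_k)} .
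$$
Since $t$ is a density, $\E_P\log t(Y)/p_P(Y)\le0$, so $\sum_k\E_P\log\{t_k/r(Y_k)\}\le nD$. Averaging over the data and using \eqref{eq:elem}, we get
$$
\frac1n\,\E\log\frac{p_P(Y)}{p^N(Y)}\le\frac1n\,\E_P\log\frac{p_P(Y)}{s(Y)}+3.9\delta+e^{-1/(2\delta)}D .
$$
Lemma \ref{lem:cap} bounds the first term on the right, and $3.9+2/e<5$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
Take $P=M$. Then $\KL(P\|\widetilde M)\le2n\delta$. By Bayes' formula $\beta_k(X_k|Y_{k:n})=e^{\iota_k}$, so $\tau_P\le\tau(K)$. By the non-negativity of mutual information and Jensen's inequality,
\begin{equation}\label{eq:D}
D\le\frac1n\sum_{k=1}^n\E\log\frac{g_k(Y_k|X_k)}{r(Y_k)}\le\log A .
\end{equation}
Apply Theorem \ref{theo:master}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:universal}]
Fix a residue $j$ modulo $L$. Cut $\{1,\dots,n\}$ just before each $k\ge2$ with $k\equiv j$. This gives blocks $b$ of length at most $L$. Let $M_b$ be the law of $(X_b,Y_b)$ under $M$.

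Under $P$, let $Y$ have density $p$. Given $Y$, let the $X_b$ be independent, with $X_b$ drawn from $M_b(\cdot|Y_b)$. Each pair $(X_b,Y_b)$ then has law $M_b$, so the moment condition and \eqref{eq:D} hold.

Keep only the term $(\delta/4)\mu_k$ of $\tilde f_k$ at each cut, and only the original kernels elsewhere. This shows that
$$
\widetilde M\ge e^{-2n\delta}(\delta/4)^{\#\text{cuts}}\textstyle\bigotimes_bM_b .
$$
Moreover,
$$
\KL\big(P\,\big\|\textstyle\bigotimes_bM_b\big)=\displaystyle\E\log\frac{p(Y)}{\prod_bp(Y_b)}=\sum_{\text{cuts }k}I\big(Y_{1:k-1};Y_{k:(k+L-1)\wedge n}\big).
$$
Averaging over $j$, we find a residue for which
$$
\frac1n\KL(P\|\widetilde M)\le2\delta+\frac{J_L+\log(4/\delta)}L .
$$

Next we bound $\tau_P$. Let $k\in b$ and $\Gamma=\prod_{i\in b}g_i(Y_i|X_i)/r(Y_i)$. H\"older's inequality gives $\E_P\Gamma^{1/L}\le A$. Integrating first over $X_b$, and using $\mu_k(\beta_k(\cdot|y_{k:n}))=1$, we have
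$$
\E_P\frac{\beta_k(X_k|Y_{k:n})}\Gamma\le\int_{\{p(y_b)>0\}}\frac{p(y)}{p(y_b)}\prod_{i\in b}r(y_i)\,dy\le1 .
$$
By two applications of Markov's inequality, $\beta_k\le\delta^{-1}(A/\delta)^L\le N\delta/8$ with probability at least $1-2\delta$. So $\tau_P\le2\delta$. With $\delta=1/L$, Theorem \ref{theo:master} gives
$$
LR_n\le2J_L+2\log(4L)+9+4\log(AL^2)+\log A,
$$
which implies the stated bound.

In the stationary case put $d_i=\E\log\{p(Y_i|Y_{1:i-1})/r(Y_i)\}$. These numbers lie in $[0,\log A]$ and increase to a limit $d_\infty$. By the chain rule,
$$
I(Y_{1:k-1};Y_{k:k+L-1})=\sum_{i=1}^L(d_{k-1+i}-d_i)\le\sum_{i=1}^L(d_\infty-d_i)=o(L),
$$
uniformly in $k$. Hence $\sup_nJ_L/L\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:abc}]
We may assume $\Delta_\epsilon<\infty$. Apply Theorem \ref{theo:master} to the HMM with states $(X_k,U_k)$, observation space $[-1,2]^{d_y}$ and observation density $\mathsf K_\epsilon$. Under $P$, let $(X_{1:n},Y_{1:n})$ follow the exact model. Given these, draw the $U_k$ independently with densities
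$$
\frac{g_k(u|X_k)\,\mathsf K_\epsilon(Y_k|u)}{g_{k,\epsilon}(Y_k|X_k)} .
$$
The relative entropy of $P$ with respect to the ABC model is $n\Delta_\epsilon$, so $\KL(P\|\widetilde M)\le n(\Delta_\epsilon+2\delta)$. We have $\mathsf K_\epsilon/r\le A_\epsilon$. The first inequality in \eqref{eq:D} then gives $D\le\Delta_\epsilon+\log A_\epsilon$.

The conditional density of $(X_k,U_k)$ given $Y_{k:n}$, with respect to $\mu_k(dx)g_k(u|x)du$ and evaluated at $(X_k,U_k)$, is $e^{\iota_k}/\alpha_k$. Here
$$
\alpha_k=\int_{|u-Y_k|_\infty\le\epsilon}g_k(u|X_k)\,du .
$$
Partition $[0,1]^{d_y}$ into at most $A_\epsilon$ cubes of side at most $\epsilon$. Then $\alpha_k$ is at least the $g_k(\cdot|X_k)$-probability of the cube that contains $Y_k$. Hence $P(\alpha_k<\delta/A_\epsilon)\le\delta$, and so $\tau_P\le\tau(K)+\delta$. Theorem \ref{theo:master} and $e^{-1/(2\delta)}\le\delta$ give the result.
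\end{proof}

\subsection{Technical Results for the Capped Recursion}

The first lemma shows that the free ensemble compensates for the resampling error, even when the ordinary particles are badly placed.

\begin{lem}\label{lem:particles}
For fixed $y$, with the notation of \eqref{eq:cap},
$$
\E\log p^N(y)\ge\log s(y)+n\log(1-\delta)-e^{-1/(2\delta)}\sum_{k=1}^n\log\frac{4t_k}{\delta^2r(y_k)} .
$$
\end{lem}

\begin{proof}
Let $\omega_0,\dots,\omega_N$ be i.i.d.\ in $(0,\kappa]$ with mean $u$. By independence and then exchangeability,
$$
\E\frac u{\kappa+\sum_{i=1}^N\omega_i}\le\E\frac{\omega_0}{\sum_{i=0}^N\omega_i}=\frac1{N+1}.
$$
Jensen's inequality therefore gives
\begin{equation}\label{eq:loo}
\E\log\Big(\frac1N\sum_{i=1}^N\omega_i+\frac\kappa N\Big)\ge\log u .
\end{equation}

Put
$$
a_k=\frac1N\sum_iv_k(\xi_k^i),\qquad b_k=\frac1N\sum_iv_k(\zeta_k^i),\qquad\omega_k^i=(1-\delta/4)v_k(\xi_k^i)+\delta/4\in(0,\kappa].
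$$
Since $\kappa/N=\delta/4$,
\begin{align}
\eta_k(v_k)=(1-\delta)a_k+\delta b_k&\ge\min\{1,2b_k\}(1-\delta)(a_k+\delta/2)\nonumber\\
&\ge\min\{1,2b_k\}(1-\delta)\Big(\frac1N\sum_i\omega_k^i+\frac\kappa N\Big).\label{eq:split}
\end{align}

Given all particles before time $k$, the $\omega_k^i$ are i.i.d. Their mean is $u_1=1$ for $k=1$. For $k\ge2$, Step 2 shows that it is
\begin{equation}\label{eq:u}
u_k=\frac{\eta_{k-1}(w_{k-1})}{q_{k-1}(y_{k-1})}\ge\frac{s_{k-1}\,\eta_{k-1}(v_{k-1})}{q_{k-1}(y_{k-1})}.
\end{equation}
This also holds for $k=n+1$, with $u_{n+1}=1$.

For each $k$, the variables $v_k(\zeta_k^i)$ are i.i.d.\ in $[0,\kappa]$ with mean one. Chernoff's bound gives
$$
\PP(b_k<1/2)\le e^{-N/(8\kappa)}=e^{-1/(2\delta)} .
$$
By \eqref{eq:ind} and \eqref{eq:s}, $v_k\ge\delta^2r(y_k)/(4t_k)$ everywhere, and this lower bound is less than one. Hence
$$
\E\log\min\{1,2b_k\}\ge-\ell_k,\qquad\ell_k=e^{-1/(2\delta)}\log\frac{4t_k}{\delta^2r(y_k)} .
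$$
Only the law of the free ensemble at the single time $k$ is used here.

By \eqref{eq:loo} and \eqref{eq:split}, $\E\log\eta_k(v_k)\ge\E\log u_k+\log(1-\delta)-\ell_k$. Combining this with \eqref{eq:u} at time $k+1$,
$$
\E\log q_k(y_k)\ge\log s_k+\log(1-\delta)-\ell_k+\E\log u_k-\E\log u_{k+1}.
$$
The $u_k$ lie in $[\delta/4,\kappa]$, and $u_1=u_{n+1}=1$. Summing over $k$ finishes the proof.
\end{proof}

The second lemma shows that capping costs little when the information is rarely large.

\begin{lem}\label{lem:cap}
Under the assumptions of Theorem \ref{theo:master},
$$
G:=\E_P\log\frac{p_P(Y)}{s(Y)}\le2\KL(P\|\widetilde M)+2n\Big(\tau_P\log\frac A{\delta^2}+\frac\delta e\Big).
$$
\end{lem}

\begin{proof}
By \eqref{eq:s}, $G\le nD+n\log(1/\delta)<\infty$. Since $t$ is a probability density,
\begin{equation}\label{eq:kraft}
0\le\sum_{k=1}^n\E_P\log\frac{t_k}{s_k}=G-\E_P\log\frac{p_P(Y)}{t(Y)}\le G .
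\end{equation}

Let $c_k=s_kv_k/w_k\in(0,1]$, the fraction of $w_k$ that survives the cap. Iterating the identity $s_kv_k=c_k\,\tilde g_k\,\tilde f_{k+1}v_{k+1}$ gives
$$
s(y)=\int\mu_1(dx_1)\prod_{k=2}^n\tilde f_k(dx_k|x_{k-1})\prod_{k=1}^n\tilde g_k(y_k|x_k)c_k(x_k).
$$
So $\{p_P(y)/s(y)\}\prod_kc_k(x_k)$ is a probability density with respect to $\widetilde M$. The relative entropy of $P$ with respect to the corresponding law is non-negative, which means that
\begin{equation}\label{eq:gibbs}
G\le\KL(P\|\widetilde M)+\sum_{k=1}^n\E_P\log\frac1{c_k(X_k)} .
\end{equation}
We split each summand according to the event $F_k=\{\beta_k(X_k|Y_{k:n})\le\kappa/2\}$.

\textbf{Control on $F_k$.} Wherever $c_k<1$ we have $v_k=\kappa$. Jensen's inequality for the probability measure $v_k\mu_k$ gives
$$
\kappa\,\mu_k\Big(\log\frac1{c_k}\Big)=\mu_k\Big(v_k\log\frac1{c_k}\Big)\le\log\mu_k\Big(\frac{v_k}{c_k}\Big)=\log\frac{t_k}{s_k}.
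$$
The function $c_k$ depends on the data only through $Y_{k:n}$. Conditioning on $Y_{k:n}$ and using \eqref{eq:kraft}, we get
$$
\sum_k\E_P\Big[\mathbb I_{F_k}\log\frac1{c_k(X_k)}\Big]\le\sum_k\frac\kappa2\,\E_P\,\mu_k\Big(\log\frac1{c_k}\Big)\le\frac G2 .
$$

\textbf{Control off $F_k$.} By \eqref{eq:ind} and \eqref{eq:s},
$$
\frac1{c_k(x)}=\max\Big\{1,\frac{w_k(x)}{\kappa s_k}\Big\}\le\frac{\tilde g_k(y_k|x)}{\delta r(y_k)},
$$
so $\E_P[1/c_k(X_k)]\le A/\delta$. Choose $k$ uniformly at random. Then $F_k^c$ has probability $\tau_P$, and Jensen's inequality conditional on this event gives
$$
\frac1n\sum_k\E_P\Big[\mathbb I_{F_k^c}\log\frac1{c_k(X_k)}\Big]\le\tau_P\log\frac A{\delta\tau_P}\le\tau_P\log\frac A{\delta^2}+\frac\delta e .
$$
The last step uses $z\log(\delta/z)\le\delta/e$. Insert both bounds in \eqref{eq:gibbs} and subtract $G/2$ from each side.
\end{proof}

\section{Lower Bounds}\label{app:lower}

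\begin{proof}[Proof of Theorem \ref{theo:lower}]
\textbf{The models.} Fix a block length $m$, a set $\mathcal W$ of $W$ words of length $m$, a number $S$ of keys, and $\lambda\in\{1/2,1\}$. The first $Bm\le n$ times form $B$ blocks. At all later times the state and the observation are constant. Block $b$ has a codebook $\phi_b:\{1,\dots,S\}\to\mathcal W$.

At the start of each block the state is drawn afresh, and it stays fixed during the block. With probability $\lambda$ it is a uniform key $j$, and the observations spell $\phi_b(j)$. Otherwise it is a uniform word of $\mathcal W$, and the observations spell that word. The observed word $Y_b$ has probability $\Lambda_b/W$, where
$$
\Lambda_b=1-\lambda+\frac{\lambda W}S\,\#\{j:\phi_b(j)=Y_b\}.
$$
At a time $k$ in block $b$, $e^{-\iota_k}$ is the probability of the remaining letters of $Y_b$. This is at least $\Lambda_b/W$. So, for every codebook,
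\begin{equation}\label{eq:info}
\iota_k\le\log(2W)\ \text{ if }\lambda=\tfrac12,\qquad\iota_k\le\log S\ \text{ if }\lambda=1 .
\end{equation}
After the last block $\iota_k=0$.

Only the $g_k$ depend on the codebooks. We may let a call at a key reveal its whole codeword. Let $T_b$ be the number of codewords revealed in block $b$, so that $\sum_bT_b\le nN$.

\textbf{Reduction to single blocks.} Under a law $Q$, let all codewords and all the $Y_b$ be independent and uniform on $\mathcal W$, and let the estimator have an independent seed. Put $\Lambda=\prod_b\Lambda_b$ and $P=\Lambda Q$. Under $P$ the codebooks are uniform and the data come from the model that they define.

Let $\mathcal F$ be generated by the data, the seed and the calls with their answers. Under $Q$, given $\mathcal F$, the unrevealed codewords are still independent and uniform. So the $\Lambda_b$ are conditionally independent, and
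$$
\bar\Lambda:=\E_Q[\Lambda|\mathcal F]=\prod_b\bar\Lambda_b,\qquad\bar\Lambda_b=\E_Q[\Lambda_b|\mathcal F].
$$
A proper estimator $Z$ is $\mathcal F$-measurable and satisfies $\E_P[W^BZ/\bar\Lambda]\le\E_Q[W^BZ]\le1$. Since $p(Y)=\Lambda W^{-B}$, Jensen's inequality gives
\begin{equation}\label{eq:red}
\E_P\log\frac{p(Y)}Z\ge\E_P\log\frac\Lambda{\bar\Lambda}=\sum_b\E_Ph_b,
\end{equation}
where
$$
h_b=\E_P\Big[\log\frac{\Lambda_b}{\bar\Lambda_b}\,\Big|\,\mathcal F\Big]=\E_Q\Big[\frac{\Lambda_b}{\bar\Lambda_b}\log\frac{\Lambda_b}{\bar\Lambda_b}\,\Big|\,\mathcal F\Big]\ge0 .
$$
The left side of \eqref{eq:red} is an average over codebooks, so it bounds the worst case from below.

\textbf{Part (a).} Take $\lambda=1/2$, $m=L$, $W=\lfloor K/2\rfloor$, $S=4LN$ and $n=BL$. By \eqref{eq:info} the models lie in $\mathcal C(K,0)$. At least half of the blocks have $T_b\le S/2$.

In such a block, under $Q$ and given $\mathcal F$, the number of unrevealed codewords equal to $Y_b$ is binomial, with variance $\varsigma^2\ge S/(4W)\ge1$. Its fourth central moment is at most $3\varsigma^4+\varsigma^2\le4\varsigma^4$. By H\"older's inequality its mean absolute deviation is at least $\varsigma/2$. Pinsker's inequality gives
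$$
h_b\ge\frac12\Big(\frac W{2S}\cdot\frac{\varsigma}{2\bar\Lambda_b}\Big)^2\ge\frac W{128\,S\,\bar\Lambda_b^2}.
$$

Now $\bar\Lambda_b\le\Lambda_b+1/2$ and $\E_P\Lambda_b=\E_Q\Lambda_b^2\le1+W/(4S)\le3/2$. So $P(\bar\Lambda_b>8)\le1/4$. The expected number of blocks with both $T_b\le S/2$ and $\bar\Lambda_b\le8$ is therefore at least $B/4$. By \eqref{eq:red}, the error per observation is at least $2^{-17}W/(NL^2)$. Since $W\ge K/4$, this proves (a).

\textbf{Parts (b)--(d).} Take $\lambda=1$ and let $\mathcal W$ contain all $W=A^m$ words, where $W\ge S$. Under $P$, each $Y_b$ is uniform, one uniformly chosen key in block $b$ has codeword $Y_b$, and the other codewords are independent and uniform. Call the block \emph{solved} if a revealed codeword equals $Y_b$.

Suppose that $i\le S/2$ codewords of a block have been revealed without a match. The next one matches with conditional probability at most $1/(S-i)+1/W\le3/S$. Hence
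$$
P(b\text{ is solved})\le\frac{3\E_PT_b}S+P(T_b>S/2)\le\frac{5\E_PT_b}S .
$$
In an unsolved block $\bar\Lambda_b\le1$, while $\Lambda_b\ge W/S$ holds $P$-almost surely. So $h_b\ge\log(W/S)$, and \eqref{eq:red} gives
\begin{equation}\label{eq:key}
\frac1n\,\E_P\log\frac{p(Y)}Z\ge\Big(\frac{Bm}n-\frac{5mN}S\Big)\Big(\log A-\frac{\log S}m\Big).
\end{equation}

For (b), take $S=K$ and $n=Bm$.

For (c), take $B=\lfloor tn/m\rfloor$, so that $\tau(1)\le t$. Let $n\to\infty$ in \eqref{eq:key}, and then let $S\to\infty$ with $m=\lceil\log^2S\rceil$.

For (d), note that $I(Y_{1:k-1};Y_{k:n})\le\E\iota_k$. With the same $B$, it follows that $J_n\le t\log S$. Take $S=\lceil N\log^4N\rceil$, $m=\lceil\log^2N\rceil$ and $t=J/\log S$.
\end{proof}

\section{Forecasts, Parameters and Examples}\label{app:cons}

Let $\mathcal F_k$ be generated by the particles up to time $k$ and the data before time $k$. For fixed values $y_{k:k+L-1}$ fed to the algorithm, put
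$$
Q_k(y_{k:k+L-1})=\E\Big[\prod_{j=k}^{k+L-1}q_j(y_j)\,\Big|\,\mathcal F_k\Big].
$$
This is a probability density. For $\varphi\ge0$, Step 2 gives
$$
\E[q_j(y_j)\eta_{j+1}(\varphi)|\mathcal F_j]\ge(1-\delta)^2\eta_j\big(g_j(y_j|\cdot)f_{j+1}\varphi\big).
$$
Backward induction yields $Q_k\ge(1-\delta)^{2L}\int p(\cdot|X_k=x)\eta_k(dx)$. Consequently
\begin{equation}\label{eq:forecast}
\Big\|Q_k-\int p(\cdot|X_k=x)\,\eta_k(dx)\Big\|_{\mathrm{TV}}\le2L\delta .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:filter}]
Let $e_j=\E\log\{p(Y_j|Y_{1:j-1})/q_j(Y_j)\}$. Then $e_j\ge0$ and $\sum_je_j=nR_n$. Given $\mathcal F_k$, the next $L$ observations have density $p(\cdot|Y_{1:k-1})$. Jensen's inequality gives
$$
\E\,\KL\big(p(\cdot|Y_{1:k-1})\,\|\,Q_k\big)\le\sum_{j=k}^{k+L-1}e_j .
$$
The right sides sum to at most $LnR_n$. Apply the Pinsker and Cauchy--Schwarz inequalities, and then \eqref{eq:forecast}.
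\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:theta}]
Split the data into $m=n/L$ blocks. For $\theta\ne\theta^*$, let $E_\theta$ be the set of sequences with at least $m/2$ blocks in $B_\theta$. The Azuma--Hoeffding inequality gives $\PP(Y\notin E_\theta)\le e^{-m/8}$.

Now run the filter at $\theta$ on artificial data, drawing each observation from its own $q_k$. These data have density $\E p^N_\theta(y)$. By \eqref{eq:forecast}, each block falls in $B_\theta$ with conditional probability at most $1/8+2L\delta\le1/4$. Hence $\int_{E_\theta}\E p^N_\theta(y)\,dy\le e^{-m/8}$. For the real data, Markov's inequality gives
$$
\PP\big(p^N_\theta(Y)\ge e^{-m/16}p_{\theta^*}(Y)\big)\le e^{-m/8}+e^{m/16}e^{-m/8}\le2e^{-m/16}.
$$
As in \eqref{eq:L1}, $\E[\log(p_{\theta^*}/p^N_{\theta^*})]_+\le nR_n+1$. Therefore
$$
\PP\big(p^N_{\theta^*}(Y)<e^{-m/16}p_{\theta^*}(Y)\big)\le16(nR_n+1)/m .
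$$
A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
We first show that
\begin{equation}\label{eq:mgf}
\E e^{z\iota_k}\le e^{z(1+z)I},\qquad0\le z\le1 .
\end{equation}

In case (i), let $\varrho_i<1$ be the canonical correlations of $X_k$ and $Y_{k:n}$. Then $\E\iota_k=-\frac12\sum_i\log(1-\varrho_i^2)$. Passing to the normalized sums and differences of the canonical variables gives
$$
\iota_k=\E\iota_k+\frac12\sum_i\varrho_i\big(G_i^2-\bar G_i^2\big),
$$
with independent standard normal variables $G_i,\bar G_i$. So $\E e^{z\iota_k}=e^{z\E\iota_k}\prod_i(1-z^2\varrho_i^2)^{-1/2}$. Now use $1-z^2\varrho^2\ge(1-\varrho^2)^{z^2}$.

In case (ii), start one trajectory at $X_k=x$ and another at $X_k'\sim\mu_k$, and drive both with the same noises. This writes $p(y_{k:n}|x)$ and $p(y_{k:n})$ as mixtures of Gaussian densities $\gamma,\gamma'$, with a common mixing law. The means of $\gamma$ and $\gamma'$ are at squared distance at most $b^2/(1-\rho^2)=2\sigma^2I$. Hence $\int\gamma^{1+z}(\gamma')^{-z}\le e^{z(1+z)I}$. Joint convexity of $(a,a')\mapsto a^{1+z}(a')^{-z}$ gives \eqref{eq:mgf}.

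Put $\ell=\log(1/\delta)$. Markov's inequality with $z=\min\{1,\sqrt{\ell/I}\}$ gives
$$
\PP\big(\iota_k>I+2\sqrt{I\ell}+\ell\big)\le\delta .
$$
Theorem \ref{theo:main} and $e^{-1/(2\delta)}\le\delta$ yield the first claim.

For the second, the noises after time $k$ are independent of $X_k$. Conditioning on them can therefore only increase $I(X_k;Y_{k:n})$. The Gaussian channel formula and $\log\det(\mathrm{Id}+C)\le\mathrm{tr}\,C$ for $C\ge0$ give
$$
I(X_k;Y_{k:n})\le\frac1{2\sigma^2}\sum_{j\ge0}\mathrm{tr}\big(H\Phi^j\,\mathrm{Cov}(X_k)\,(H\Phi^j)^{\top}\big)\le\frac{d_yb^2}{2\sigma^2(1-\rho^2)} .
$$
\end{proof}

\end{document}
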